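\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\h}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Universality of Quantum Recurrent Neural Networks -- A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{A quantum recurrent neural network processes a sequence of
quantum states by coupling each of them to a memory through the same
dissipative network. Bondarenko, Salzmann and Schmiesing deduced from three
earlier theorems that such networks can implement every causal quantum
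automaton. We give a direct proof that rests on a single inner product. A
memory vector is attached to each input-output history, and causality says
that extending the histories by one step preserves inner products. One hidden
layer suffices. The network is finite for processes of finite length, and we
show that this restriction cannot be dropped. We also replace the two long
derivations of the original paper by short ones. All its update rules follow
from one backward recursion, and its bound on drift correction without memory
follows from three Fourier coefficients, with the rate improved from
$T^{-1/3}$ to the optimal $T^{-1/2}$.}

\section*{Introduction}

Learning from sequential quantum data calls for a network that can carry
quantum information from one time step to the next. Bondarenko, Salzmann and
Schmiesing~\cite{BSS} (see also~\cite{thesis}) built such a \emph{quantum
recurrent neural network} (QRNN) by feeding part of the output of a
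dissipative quantum neural network (QNN)~\cite{Beer} back into its input.
Their central theoretical claim, which we take as their main theorem, is
\emph{universality}: a sufficiently large QRNN implements any \emph{causal
quantum automaton}, that is, any process whose outputs are not influenced by
later inputs.

The argument in~\cite{BSS} combines three results. The structure theorem of
Kretschmann and Werner~\cite{KW} decomposes the automaton into channels with
memory. The theorem of Eggeling, Schlingemann and Werner~\cite{ESW} is invoked
to make the memory finite. The universality of feed-forward QNNs~\cite{Beer}
then turns the memory channel into a network. The difficulty lies in the first
two results, which rest on the uniqueness of minimal Stinespring dilations.

Other proofs of the decomposition are known in finite dimensions. Piani et
al.~\cite{Piani} compare purifications of the Choi state. Gutoski and
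Watrous~\cite{GW} and Chiribella, D'Ariano and Perinotti~\cite{CDP} treat any
finite number of steps. The shortest earlier proof known to us, and the closest
to ours, is that of Bisio et al.~\cite{BDPC}. They write one isometry for each
time step in terms of the square root of one Choi operator and the inverse
square root of the preceding one. The inverses are taken on the supports, and
the product of the isometries telescopes because these supports are nested.

Our proof needs no minimal dilation, uniqueness theorem, operator square root,
inverse or support. It writes down the unitary of the network in one line, for
all time steps together. The same lines cover infinitely many steps and an
infinite past. We use only the Kraus form of a channel and the fact that a
correspondence between vectors which preserves inner products extends to an
isometry. This use of inner products is an old idea. It underlies Stinespring
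uniqueness itself, and Binder, Thompson and Gu~\cite{BTG} applied it to memory
states in order to simulate classical stochastic processes.

The longest arguments in~\cite{BSS} concern two further results: the training
rules, and a bound showing that networks without memory cannot correct a phase
drift. We give short proofs of both. None of our proofs relies on a result
of~\cite{BSS} or on any of the theorems just discussed.

\section*{Results}

\noindent\textbf{The network architecture.}
A QNN has layers $0,\dots,L+1$, of which $L$ are hidden. For $l\ge1$, layer $l$
consists of $m_l$ perceptrons. Perceptron $j$ is a qubit prepared in $\ket0$,
together with an arbitrary unitary $U^l_j$ on that qubit and layer $l-1$. The
unitaries are applied in order, layer by layer, and only the last layer is
kept. In a QRNN the first layer is $\h^{\rm m}\otimes\h^{\rm in}$ and the last
is $\h^{\rm m}\otimes\h^{\rm out}$. The same QNN is used in every time step,
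and the memory $\h^{\rm m}$ is handed on to the next step. We take
$\h^{\rm in}$ and $\h^{\rm out}$ to be registers of
$n_{\rm in},n_{\rm out}\ge1$ qubits.

Let $\h^{\rm p}$ be a separable Hilbert space that holds whatever the process
received before the first step; $\h^{\rm p}=\mathbb C$ if there is no past. A
\emph{causal quantum automaton} of length $N\le\infty$ is a family of channels
$\Phi_t$ from $\h^{\rm p}\otimes(\h^{\rm in})^{\otimes t}$ to
$(\h^{\rm out})^{\otimes t}$, indexed by the integers $0\le t\le N$, such that
$\Phi_0=\tr$ and
\begin{equation}\label{eq:causal}
 \tr_{{\rm out},t+1}\circ\,\Phi_{t+1}=\Phi_t\circ\tr_{{\rm in},t+1}
 \qquad(t<N).
\end{equation}
Appendix~\ref{app:scope} shows that this includes qudits and the two-sided
automata of~\cite{KW}.

\begin{theorem}[Universality]\label{thm:main}
Every causal quantum automaton is implemented exactly by a QRNN with one hidden
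layer. That is, $\h^{\rm p}$ is a subspace of the memory, and for every $t$ and
every state $\rho$ on $\h^{\rm p}\otimes(\h^{\rm in})^{\otimes t}$, the joint
state of the first $t$ outputs is $\Phi_t(\rho)$.

If $N$ and $\dim\h^{\rm p}$ are finite, the network is finite and its memory
has at most $N(n_{\rm in}+n_{\rm out})+\lceil\log_2\dim\h^{\rm p}\rceil+1$
qubits. Otherwise the memory is a single perceptron of infinite dimension.
\end{theorem}

\begin{proof}
\emph{The memory.} Write $\Phi_t(\rho)=\sum_kA_{t,k}\,\rho\,A_{t,k}^\dagger$,
with $A_{0,k}=\bra k$ and with at most
$2^{t(n_{\rm in}+n_{\rm out})}\dim\h^{\rm p}$ Kraus operators. Let $\h^{\rm m}$
have one orthonormal basis vector $\ket{t,k}$ for each $A_{t,k}$, and identify
$\ket k\in\h^{\rm p}$ with $\ket{0,k}$. If the dimension is finite, pad it to a
power of two. Summing over $t$ gives the stated number of qubits.

A \emph{history} of length $t$ is a pair of words $a=a_0a_1\dots a_t$ and
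$b=b_1\dots b_t$, which label product basis vectors of
$\h^{\rm p}\otimes(\h^{\rm in})^{\otimes t}$ and $(\h^{\rm out})^{\otimes t}$.
Its memory vector is
$\ket{\xi_{a,b}}=\sum_k\bra bA_{t,k}\ket a\,\ket{t,k}$. Histories of different
lengths have orthogonal vectors, and those of length $t$ satisfy
\begin{equation}\label{eq:gram}
 \langle\xi_{a',b'}|\xi_{a,b}\rangle=\bra b\,\Phi_t(\kb a{a'})\,\ket{b'}.
\end{equation}

\emph{The unitary.} On $\h^{\rm m}\otimes\h^{\rm in}\otimes\h^{\rm out}$,
consider the rule that appends an input letter $u$ and an output letter $w$ to
a history of length $t<N$:
\begin{equation}\label{eq:W}
 W:\quad\ket{\xi_{a,b}}\ket u\ket0\ \longmapsto\
 \sum_w\ket{\xi_{au,bw}}\ket0\ket w .
\end{equation}
This rule preserves inner products. For histories of different lengths they
vanish on both sides. For equal lengths, \eqref{eq:gram} and \eqref{eq:causal}
give
\begin{equation}\label{eq:key}
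 \sum_w\langle\xi_{a'u',b'w}|\xi_{au,bw}\rangle
 =\bra b\,\tr_{{\rm out},t+1}\Phi_{t+1}(\kb{au}{a'u'})\,\ket{b'}
 =\delta_{uu'}\,\langle\xi_{a',b'}|\xi_{a,b}\rangle .
\end{equation}
Corresponding linear combinations of the two sides of \eqref{eq:W} therefore
have equal norms, so $W$ is a well-defined isometry between their closed spans.
The orthogonal complements of these spans have equal dimension; for infinite
$\h^{\rm m}$ both are infinite, because of the factors $\ket0$. Hence $W$
extends to a unitary.

\emph{The network.} Take $\h^{\rm m}\otimes\h^{\rm in}\otimes\h^{\rm out}$ as
the hidden layer, and move data between layers by swaps, as in~\cite{Beer}.
Each hidden perceptron of $\h^{\rm m}\otimes\h^{\rm in}$ swaps with its
counterpart in the first layer, and the remaining ones do nothing. Each
perceptron of the last layer swaps with its hidden counterpart, the first of
them after applying $W$ to the hidden layer. One time step thus performs
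\eqref{eq:W} and leaves all discarded systems in $\ket0$. After $t$ steps, the
input $\ket a$ has become $\sum_b\ket{\xi_{a,b}}\ket b$. Tracing out the
memory, the network maps
\[
 \kb a{a'}\ \longmapsto\
 \sum_{b,b'}\langle\xi_{a',b'}|\xi_{a,b}\rangle\,\kb b{b'}=\Phi_t(\kb a{a'}),
\]
by \eqref{eq:gram}. Two channels that agree on all $\kb a{a'}$ are equal.
\end{proof}

The statement in~\cite{BSS} does not specify the number of time steps. If it is
read as promising one finite network for all times, it is false:
Proposition~\ref{prop:finite} gives a qubit automaton that no finite memory can
implement. The distinction between the two cases in Theorem~\ref{thm:main} is
therefore necessary.

\medskip
\noindent\textbf{The training process.}
Consider product inputs $\rho^{\rm in}_1,\dots,\rho^{\rm in}_N$ with targets
$\sigma_1,\dots,\sigma_N$. Write $\rho^{\rm out}_x$ for the state of output
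$x$, and $\rho^{\rm out}_{1:x}$ for the joint state of the first $x$ outputs.
The costs used in~\cite{BSS} are
\begin{gather*}
 C_{\rm local,pure}=\frac1N\sum_x\tr(\sigma_x\rho^{\rm out}_x),\qquad
 C_{\rm local,mixed}=\frac1N\sum_x\tr\big[(\rho^{\rm out}_x-\sigma_x)^2\big],\\
 C_{\rm global,pure}=\tr\big[(\sigma_1\otimes\dots\otimes\sigma_N)\,
 \rho^{\rm out}_{1:N}\big].
\end{gather*}
Their gradients are found there by three separate expansions of the full
circuit~\cite[Appendices B--D]{BSS}. In Appendix~\ref{app:training} we obtain
all three from one application of the product rule. The method is
backpropagation through time~\cite{Werbos}, combined with the commutator form
of the layer gradient from~\cite{Beer}. For the local costs it needs $N$
backward passes through the QNN instead of order $N^2$.

\medskip
\noindent\textbf{A learning task that needs memory.}
Let $\ket\phi=(\ket{\downarrow}+e^{i\phi}\ket{\uparrow})/\sqrt2$. In the drift
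task, the inputs are $\ket{\phi_1},\dots,\ket{\phi_T}$ with independent uniform
phases, and the targets are $\ket{\phi_t-v(t-1)}$ with $e^{iv}\ne1$. A QRNN
solves this exactly (Example~\ref{ex:clock}). For the best average fidelity
$C_{\rm QNN}$ of a feed-forward QNN, we show in Appendix~\ref{app:drift} that
\begin{equation}\label{eq:drift}
 \frac12\le C_{\rm QNN}\le\frac12+
 \frac{\sqrt3}{\sqrt\eta\,|1-e^{iv}|}\,\frac1{\sqrt T}.
\end{equation}
The lower bound always holds, and the upper bound holds with probability at
least $1-\eta$. This implies~\cite[Lemma 4]{BSS}, which has $T^{-1/3}$ in place
of $T^{-1/2}$. The proof given there sorts the phases into bins and estimates
inverse moments of the bin sizes. No bins are needed, because by linearity the
fidelity depends on the data through three averages only.

\section*{Discussion}

The rule \eqref{eq:W} has the same form for every automaton: it records one
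more input and one more output. The automaton enters only through the inner
products of the records. Complete positivity provides vectors with these inner
products, and causality is the identity \eqref{eq:key}. If the Kraus operators
are read off from the square roots of the Choi operators, \eqref{eq:W}
reproduces the isometries of~\cite{BDPC}. Our contribution is thus the simpler
route to this realisation. Specifying the map on the history vectors, without
asking them to be linearly independent, removes the need to invert anything.

Some natural questions are left open. Which automata can a finite QRNN
approximate with an error that does not grow in time? How much memory is saved
by discarding information at each step, which our construction never does? Can
the method of Appendix~\ref{app:drift} establish the gap between recurrent and
feed-forward networks that was observed numerically in~\cite{BSS} for
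exponential smoothing?

\appendix

\section{Scope of the universality theorem}\label{app:scope}

We first check that \eqref{eq:causal} covers the automata considered
in~\cite{BSS}.

\begin{remark}[Qudits]
Input and output systems of any finite dimension can be embedded in qubit
registers. Precede each input of $\Phi_t$ by a channel that maps the register
into the embedded subspace and fixes the states supported there. This channel
preserves the trace, so \eqref{eq:causal} still holds.
\end{remark}

\begin{remark}[Two-sided automata]
In~\cite{KW}, an automaton is a unital completely positive map from the
observables of a two-sided output chain to those of a two-sided input chain. It
sends observables at times $\le t$ to observables at times $\le t$, and the
structure theorem describes its outputs at positive times. Represent the input
algebra of the times $\le0$ faithfully on a separable space $\h^{\rm p}$.
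Restricting the automaton to the outputs $1,\dots,t$ gives unital completely
positive maps $\Lambda_t$ into the operators on
$\h^{\rm p}\otimes(\h^{\rm in})^{\otimes t}$, with
$\Lambda_{t+1}(X\otimes\id)=\Lambda_t(X)\otimes\id$. Each $\Lambda_t$ is
defined on a matrix algebra, so it is the adjoint of a channel $\Phi_t$. The
last identity is then the adjoint of \eqref{eq:causal}. Translation invariance
is not needed.
\end{remark}

The following proposition is an instance of the well-known finite-rank
obstruction to generating a stochastic process with finite memory; see
e.g.~\cite{FLW}.

\begin{proposition}[No finite network for all times]\label{prop:finite}
No QRNN with finite-dimensional memory implements the causal automaton
\[
 \Phi_t(\rho)=\tr(\rho)\int_0^1\big(p\kb00+(1-p)\kb11\big)^{\otimes t}\,dp,
 \qquad t=0,1,2,\dots
\]
\end{proposition}

\begin{proof}
Suppose that one does, with one-step channel $\mathcal N$ and initial memory
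state $\rho^{\rm m}_0$. Feed it the same state $\rho$ at every step. Define a
linear map on the memory operators by
$\mathcal L(X)=\tr_{\rm out}[(\id\otimes\kb00)\,\mathcal N(X\otimes\rho)]$. The
probability that the first $t$ outputs are all $0$ is
$\tr\mathcal L^t(\rho^{\rm m}_0)=\int_0^1p^t\,dp$. Hence
$\tr[h(\mathcal L)(\rho^{\rm m}_0)]=\int_0^1h(p)\,dp$ for every polynomial $h$.
Take $h=q\bar q$, where $q$ is the characteristic polynomial of $\mathcal L$
and $\bar q$ has the conjugate coefficients. The left-hand side vanishes by the
Cayley--Hamilton theorem, while the right-hand side is
$\int_0^1|q(p)|^2\,dp>0$.
\end{proof}

\section{Optimising the local and global costs}\label{app:training}

Fix a finite QRNN, an initial memory state $\rho^{\rm m}_0$ and product inputs.
With $U^l=U^l_{m_l}\cdots U^l_1$, and with $\ket0$ the initial state of layer
$l$, the layer channel and its adjoint are
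\[
 \E^l(X)=\tr_{l-1}\big[U^l(X\otimes\kb00)U^{l\dagger}\big],\qquad
 \mathcal F^l(Y)=\bra0U^{l\dagger}(\id\otimes Y)U^l\ket0 .
\]
For fixed Hermitian operators $O_x,Q_x$ on $\h^{\rm out}$, consider
\[
 G=\sum_{x=1}^NG_x,\qquad
 G_x=\tr\big[(O_1\otimes\dots\otimes O_{x-1}\otimes Q_x)\,
 \rho^{\rm out}_{1:x}\big].
\]
This covers the three costs:
\begin{itemize}
\item $O_x=\id$ and $Q_x=\sigma_x/N$ give $C_{\rm local,pure}$.
\item $O_x=\sigma_x$, with $Q_N=\sigma_N$ and all other $Q_x=0$, gives
 $C_{\rm global,pure}$.
\item $O_x=\id$ and $Q_x=2(\rho^{\rm out}_x-\sigma_x)/N$, frozen at the current
 unitaries, give a function with the same derivative there as
 $C_{\rm local,mixed}$.
\end{itemize}
Starting from $X^{\rm m}_0=\rho^{\rm m}_0$ and $Y^{\rm m}_N=0$, define
Hermitian operators by a forward recursion (left) and a backward recursion
(right):
\begin{align*}
 X^0_x&=X^{\rm m}_{x-1}\otimes\rho^{\rm in}_x,&
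 Y^{\rm m}_{x-1}&=\tr_{\rm in}\big[(\id\otimes\rho^{\rm in}_x)Y^0_x\big],\\
 X^l_x&=\E^l(X^{l-1}_x),&
 Y^{l-1}_x&=\mathcal F^l(Y^l_x),\\
 X^{\rm m}_x&=\tr_{\rm out}\big[(\id\otimes O_x)X^{L+1}_x\big],&
 Y^{L+1}_x&=Y^{\rm m}_x\otimes O_x+\id\otimes Q_x .
\end{align*}
Carry them to perceptron $j$ of layer $l$ by setting
\begin{align*}
 \tilde X^l_{jx}&=U^l_j\cdots U^l_1\,(X^{l-1}_x\otimes\kb00)\,
 U^{l\dagger}_1\cdots U^{l\dagger}_j,\\
 \tilde Y^l_{jx}&=U^{l\dagger}_{j+1}\cdots U^{l\dagger}_{m_l}\,
 (\id\otimes Y^l_x)\,U^l_{m_l}\cdots U^l_{j+1}.
\end{align*}

\begin{theorem}[Gradient]
Under the update $U^l_j\mapsto e^{i\epsilon K^l_j}U^l_j$ with Hermitian
$K^l_j$,
\[
 \frac{dG}{d\epsilon}\Big|_{\epsilon=0}
 =i\sum_{x,l,j}\tr\big([\tilde X^l_{jx},\tilde Y^l_{jx}]\,K^l_j\big).
\]
\end{theorem}

\begin{proof}
Later steps do not touch an emitted output, so each $O_y$ may be applied and
its output traced out at once. Thus $G_x=\tr[(\id\otimes Q_x)X^{L+1}_x]$. Each
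backward step is the adjoint of the forward step beside it, apart from the term
$\id\otimes Q_x$, which adds $G_x$. Downward induction therefore gives, for all
$x,l,j$,
\[
 G_x+\dots+G_N=\tr(Y^l_xX^l_x)=\tr(\tilde Y^l_{jx}\tilde X^l_{jx}).
\]
This remains true if different time steps use different unitaries.

Now vary only the occurrence of $U^l_j$ at time $x$. The terms
$G_1,\dots,G_{x-1}$ do not change. Neither does $\tilde Y=\tilde Y^l_{jx}$,
which involves only later unitaries. With $\tilde X=\tilde X^l_{jx}$ and
$K=K^l_j$, the right-hand side becomes
$\tr(\tilde Ye^{i\epsilon K}\tilde Xe^{-i\epsilon K})$. Its derivative at zero
is $i\tr([\tilde X,\tilde Y]K)$. By the product rule, the total derivative is
the sum over all occurrences.
\end{proof}

By the Cauchy--Schwarz inequality, the direction of steepest ascent in the
Hilbert--Schmidt norm is
\[
 K^l_j\ \propto\ i\sum_x\tr_{\rm rest}[\tilde X^l_{jx},\tilde Y^l_{jx}],
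\]
where $\tr_{\rm rest}$ removes the qubits on which $U^l_j$ does not act. The
sign is reversed for $C_{\rm local,mixed}$, which is minimised. For several
training sequences one averages over them. Up to positive step sizes, these are
the update rules of~\cite{BSS}. In the notation used there, $X=\tau$ and
$Y=\chi$ for the global cost. For the local pure cost, unrolling the backward
recursion gives $NY^l_z=\sigma^l_z+\sum_{x>z}\omega^l_{zx}$, so the operators
$\omega^l_{zx}$ need not be computed one by one.

\section{Feed-forward networks and drifts}\label{app:drift}

We allow any fixed drift $f_1,\dots,f_T\in\mathbb R$. A feed-forward QNN
applies the same qubit channel $\E$ to every input, and so reaches the average
fidelity
\[
 C(\E)=\frac1T\sum_{t=1}^T
 \bra{\phi_t-f_t}\,\E(\kb{\phi_t}{\phi_t})\,\ket{\phi_t-f_t}.
\]
Let $C_{\rm QNN}$ be the supremum over all such networks, chosen after the
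phases are drawn. The proof below adapts the standard second-moment estimate
for linear function classes~\cite{BM}; see~\cite{BPP} for related estimates for
quantum classifiers.

\begin{theorem}[Drift correction without memory]
Let $\phi_1,\dots,\phi_T$ be independent and uniform on the circle, let
$\mu=\frac1T\sum_te^{if_t}$, and let $0<\eta\le1$. Then
\[
 \frac12+\frac{|\mu|}2\ \le\ C_{\rm QNN}\ \le\
 \frac12+\frac12\sqrt{|\mu|^2+\frac2{\eta T}},
\]
where the lower bound always holds and the upper bound holds with probability
at least $1-\eta$. For $f_t=v(t-1)$ this implies \eqref{eq:drift}.
\end{theorem}

\begin{proof}
The entries of $\kb\phi\phi$ are multiples of $1$ and $e^{\pm i\phi}$. Since
$\E$ is linear,
\[
 g(\phi):=2e^{-i\phi}\bra{\uparrow}\E(\kb\phi\phi)\ket{\downarrow}
 =c_0+c_1e^{-i\phi}+c_2e^{-2i\phi}
\]
for some constants $c_k$. An off-diagonal entry of a qubit state has modulus at
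most $1/2$, so $|g|\le1$. Averaging $|g|^2$ over the circle gives
$\sum_k|c_k|^2\le1$.

Every qubit state satisfies $\bra\psi\rho\ket\psi=\frac12+
\mathrm{Re}\,(e^{-i\psi}\bra{\uparrow}\rho\ket{\downarrow})$. With
$S_k=\frac1T\sum_te^{i(f_t-k\phi_t)}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:three}
 C(\E)=\frac12+\frac12\,\mathrm{Re}\sum_{k=0}^2c_kS_k
 \le\frac12+\frac12\sqrt{|S_0|^2+|S_1|^2+|S_2|^2}.
\end{equation}
The right-hand side does not depend on $\E$, and $S_0=\mu$. Each of $S_1,S_2$
is an average of $T$ independent centred variables of modulus one, so
$\mathbb E(|S_1|^2+|S_2|^2)=2/T$. Markov's inequality gives the upper bound.

For $k=0,1,2$ and any $\theta$, a single perceptron can map $\ket\phi$ to
$\ket{\theta+(1-k)\phi}$, up to a global phase. The three cases are a rotation,
a constant output, and a spin flip followed by a rotation. Then
$g(\phi)=e^{i\theta}e^{-ik\phi}$, and optimising $\theta$ in the equality in
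\eqref{eq:three} gives
\begin{equation}\label{eq:lower}
 C_{\rm QNN}\ge\frac12+\frac12\max_k|S_k|\ge\frac12+\frac{|\mu|}2 .
\end{equation}

Finally, let $f_t=v(t-1)$ and $\Delta=|1-e^{iv}|\le2$. Summing the geometric
series gives $|\mu|\le2/(T\Delta)$. Hence
$|\mu|^2+2/(\eta T)\le(4+8)/(\eta T\Delta^2)$, which proves \eqref{eq:drift}.
\end{proof}

\begin{remark}[The rate is optimal]
The variable $Z=T|S_1|^2$ has $\mathbb EZ=1$ and $\mathbb EZ^2=2-1/T$. Thus
$\frac12\le\mathbb E[Z\,\mathbf 1_{Z\ge1/2}]\le\sqrt{2\Pr(Z\ge1/2)}$. By
\eqref{eq:lower}, $C_{\rm QNN}\ge\frac12+1/\sqrt{8T}$ with probability at least
$1/8$, whatever the drift.
\end{remark}

\begin{example}\label{ex:clock}
The automaton that rotates the phase of input $t$ by $-f_t$ cancels the drift
exactly. Each of its channels $\Phi_t$ has a single Kraus operator, so the
memory constructed in Theorem~\ref{thm:main} is a clock with $T+1$ states. For
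a linear drift this is essentially the counter circuit given in~\cite{BSS}.
\end{example}

\begin{thebibliography}{99}
\bibitem{BSS} D. Bondarenko, R. Salzmann and V.-S. Schmiesing. Learning quantum
processes with memory -- quantum recurrent neural networks. arXiv:2301.08167
(2023).

\bibitem{thesis} V.-S. Schmiesing. \emph{Machine Learning in Quantum Mechanical
and Optical Systems}. PhD thesis, Leibniz Universit\"at Hannover (2025).

\bibitem{Beer} K. Beer et al. Training deep quantum neural networks.
\emph{Nat. Commun.} \textbf{11}, 808 (2020).

\bibitem{KW} D. Kretschmann and R. F. Werner. Quantum channels with memory.
\emph{Phys. Rev. A} \textbf{72}, 062323 (2005).

\bibitem{ESW} T. Eggeling, D. Schlingemann and R. F. Werner. Semicausal
operations are semilocalizable. \emph{Europhys. Lett.} \textbf{57}, 782 (2002).

\bibitem{Piani} M. Piani, M. Horodecki, P. Horodecki and R. Horodecki. On
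quantum non-signalling boxes. arXiv:quant-ph/0505110 (2005).

\bibitem{GW} G. Gutoski and J. Watrous. Toward a general theory of quantum
games. In \emph{Proc. 39th ACM Symposium on Theory of Computing}, 565 (2007).

\bibitem{CDP} G. Chiribella, G. M. D'Ariano and P. Perinotti. Theoretical
framework for quantum networks. \emph{Phys. Rev. A} \textbf{80}, 022339 (2009).

\bibitem{BDPC} A. Bisio, G. M. D'Ariano, P. Perinotti and G. Chiribella.
Minimal computational-space implementation of multi-round quantum protocols.
\emph{Phys. Rev. A} \textbf{83}, 022325 (2011); arXiv:1006.1780.

\bibitem{BTG} F. C. Binder, J. Thompson and M. Gu. A practical, unitary
simulator for non-Markovian complex processes. \emph{Phys. Rev. Lett.}
\textbf{120}, 240502 (2018); arXiv:1709.02375.

\bibitem{Werbos} P. J. Werbos. Backpropagation through time: what it does and
how to do it. \emph{Proc. IEEE} \textbf{78}, 1550 (1990).

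\bibitem{FLW} M. Fanizza, J. Lumbreras and A. Winter. Quantum theory in finite
dimension cannot explain every general process with finite memory.
arXiv:2209.11225 (2022).

\bibitem{BM} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian
complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.}
\textbf{3}, 463 (2002).

\bibitem{BPP} L. Banchi, J. Pereira and S. Pirandola. Generalization in quantum
machine learning: a quantum information perspective. arXiv:2102.08991 (2021).
\end{thebibliography}

\end{document}
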